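# HIGHER CRITICISM UNDER AN ARBITRARY MIXING RATE: EXACT SIZE OF THE STOCHASTIC TERM, AND THE DETECTION BOUNDARY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Delaigle and Hall showed that the higher-criticism statistic computed from $p$ weakly dependent components is approximated by an explicit deterministic quantity, with a stochastic term of order $O_p(p^\epsilon)$. We find the exact worst-case order of that term for every mixing rate, given a threshold that is not too low. Under the null hypothesis it is $(\log\log p)^{1/2}$ for dependence of finite range, $(\log p\,\log\log p)^{1/2}$ for geometric mixing, and $p^{1/(2a+2)}$ for mixing at rate $k^{-a}$. In the first two cases we obtain the leading constant too. Stationarity, identical distributions and joint normality are not assumed. We also find the exact minimax boundary for detecting sparse signals in noise that has normal marginals and mixes at rate $k^{-a}$. For every $a$ it lies strictly above the boundary for independent noise. A reweighted form of higher criticism attains it, whereas the usual form in general does not.

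**KEYWORDS.** Classification, detection boundary, iterated logarithm, sparsity, strong mixing, thresholding, weighted empirical process.

**SHORT TITLE.** Higher criticism and mixing.

## 1 Introduction

Higher criticism compares the number of significant results among $p$ tests with the number expected, at many significance levels at once. For independent tests its null value, when the most extreme levels are excluded, is close to $(2\log\log p)^{1/2}$ in magnitude (Eicker, 1979; Jaeschke, 1979). Donoho and Jin (2004) proved that it detects sparse normal means down to the optimal boundary of Ingster (1997).

Delaigle and Hall (2009, Theorem 3.2) allowed the components to be dependent and to have different distributions. They proved that, for each $\epsilon>0$,

$$\mathrm{hc}=-\{1+o_p(1)\}\,\overline{\mathrm{hc}}+O_p(p^\epsilon),\tag{1.1}$$

where $\overline{\mathrm{hc}}$ is deterministic and vanishes when there is no signal. Their dependence condition is modelled on exponentially fast mixing. They remarked that under polynomial mixing the last term becomes $O_p(p^\eta)$, for an $\eta$ which they did not identify.

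We address two questions left open by (1.1). The first is how large the stochastic term can be at a given mixing rate, which determines the smallest safe critical point. The second is whether the loss of power under polynomial mixing is a defect of higher criticism or is shared by all tests.

Sharper results on higher criticism under dependence have used Gaussian or nearly Gaussian joint distributions. Hall and Jin (2008) treated a family of Gaussian processes with dependence range $p^\kappa$, and found a null statistic of size $p^{\kappa/2+o(1)}$. Hall and Jin (2010) showed how to exploit a known covariance matrix. Zhong, Chen and Xu (2013) derived Gumbel limits for statistics based on sample means, under geometric $\rho$-mixing. Qiu (2025) obtained Gumbel limits for stationary Gaussian or Studentised statistics that are $\beta$-mixing at a stretched-exponential rate and have correlations bounded away from $\pm1$. In the last two settings high exceedances do not cluster. Mixing alone does not prevent clustering, and our results measure its effect. They neither imply those limit laws nor follow from them.

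In empirical-process theory the closest work is that of Shao and Yu (1996), on weak convergence of weighted empirical processes of stationary mixing sequences. The square-root weight used in higher criticism lies outside the range where such convergence holds. Bartl and Mendelson (2023) gave finite-sample bounds with that weight for independent data.

There are three main results. Theorem 3.1, in section 3.1, bounds the stochastic term by an explicit function of the mixing rate, and contains (1.1) as a special case. Theorem 3.2, in section 3.2, shows that the bound has the correct order for every mixing rate, and that its leading constant cannot be reduced. Theorem 3.3, in section 3.3, gives the minimax detection boundary under polynomial mixing. Consequences are collected in section 4, and proofs in section 5 and the Appendix.

## 2 Methodology

### 2.1 The higher-criticism statistic

We observe $D_j=V_j+\nu_j$ for $1\le j\le p$. The shifts $\nu_j$ are deterministic, and the noise variables $V_j$ have continuous distribution functions. All these objects may depend on $p$. The null hypothesis is that every $\nu_j=0$. Put

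$$\Psi_j(u)=P(|V_j|\le u),\qquad \psi=\sum_j\Psi_j(1-\Psi_j),\qquad \Lambda_0=\sum_j(1-\Psi_j),$$

$$N(u)=\sum_jI(|D_j|>u),\qquad \Lambda(u)=E\,N(u).$$

Given a threshold $t\ge0$ and a cut-off $C>0$, let $\mathcal U=\{u\ge t:\psi(u)\ge C\}$, which we assume to be nonempty. The quantities in (1.1) are

$$\mathrm{hc}=\inf_{u\in\mathcal U}\frac{\Lambda_0(u)-N(u)}{\psi(u)^{1/2}},\qquad \overline{\mathrm{hc}}=\sup_{u\in\mathcal U}\frac{\Lambda(u)-\Lambda_0(u)}{\psi(u)^{1/2}}.\tag{2.1}$$

Large negative values of hc indicate a signal. We treat the $\Psi_j$ as known. The effect of estimating them is the subject of Theorem 3.1 of Delaigle and Hall (2009), which makes no assumption about dependence.

### 2.2 Classification

Suppose a vector $Z$ is to be assigned to one of two populations that differ in location. For each population take $D_j=Z_j-\bar W_{\cdot j}$, where $\bar W_{\cdot j}$ is the $j$th component of the mean of that population's training sample. The shifts vanish for the population from which $Z$ came. The classifier of Delaigle and Hall chooses the population with the larger value of hc. Bounds for (2.1), with and without shifts, therefore govern classification as well as detection.

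### 2.3 A reweighted statistic

For standard normal marginals and mixing at rate $k^{-a}$ we shall use a different denominator. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For integers $1\le i\le\log p$ put $\lambda_i=pe^{-i}$, and define $u_i$ by $2p\,\bar\Phi(u_i)=\lambda_i$. Let

$$\mathrm{hc}_a=\min_i\frac{\lambda_i-N(u_i)}{s_a(\lambda_i)},\qquad s_a(\lambda)=\begin{cases}\lambda&\text{if }a\le1,\\ \min\{\lambda,\ \lambda^{1/2}(p/\lambda)^{1/(2a)}\}&\text{if }a>1.\end{cases}\tag{2.2}$$

The test rejects when $\mathrm{hc}_a<-(\log p)^2$. Power weights of the kind in the second line of (2.2) occur in Shao and Yu (1996).

## 3 Theoretical properties

### 3.1 Size of the stochastic term

Put $T_j=\Lambda(|D_j|)$. Since $\Lambda/p$ is the continuous survival function of $|D_j|$ for a uniformly random $j$,

$$\sum_jP(T_j\le x)=x\qquad\text{for }0\le x\le p.\tag{3.1}$$

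Let $1=\alpha_0\ge\alpha_1\ge\alpha_2\ge\cdots\ge0$ be any sequence, possibly depending on $p$.

**Condition A.** For each $1\le k\le p$ there are random variables $T_1',\dots,T_p'$, on the same probability space as the $T_j$, such that for every $j$:

(A1) $P(|T_j-T_j'|>p\alpha_k)\le\alpha_k$;

(A2) $|P(\mathcal E\cap\{T_j'\in B\})-P(\mathcal E)P(T_j'\in B)|\le\alpha_k$ for all Borel sets $B$ and all $\mathcal E\in\sigma(T'_{j-k},T'_{j-2k},\dots)$.

The strong mixing coefficient of $V$ at lag $k$ is the supremum of $|P(\mathcal E\cap\mathcal E')-P(\mathcal E)P(\mathcal E')|$ over $j$, $\mathcal E\in\sigma(V_i:i\le j)$ and $\mathcal E'\in\sigma(V_i:i\ge j+k)$. If it is at most $\alpha_k$ for each $k$, then Condition A holds with $T_j'=T_j$. Condition A is weaker than strong mixing. It involves only one future variable, as do the coefficients used by Rio (2017). It also permits approximation and involves only well-separated indices, as does the condition of Delaigle and Hall.

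We need one or other of the following conditions on the marginals.

**Condition T** (threshold). For a constant $c>0$, $\Psi_j(t)\ge c$ for all $j$.

**Condition M** (monotonicity). $P(|D_j|>u)\ge1-\Psi_j(u)$ for all $j$ and all $u\ge t$.

Let $L(x)=\log\log\max(x,e^e)$, and define

$$m=\max\{k\ge1:k\le p\alpha_{k-1}\},\qquad R^2=\max_{1\le k\le m}\,k\,L(p\alpha_{k-1}/k).\tag{3.2}$$

These quantities have a simple meaning. The mixing rate leaves room for about $p\alpha_{k-1}/k$ clusters of $k$ extreme values. Thus $m$ is the length of the longest cluster likely to occur, and $R$ is the largest iterated-logarithm fluctuation produced by clusters of one length. Note that $\max\{m,L(p)\}\le R^2\le mL(p)$.

**Theorem 3.1.** *Assume Condition A, and let $p\ge2$.*

(i) *If Condition T holds then, for each $\delta\in(0,1)$,*

$$|\mathrm{hc}+\overline{\mathrm{hc}}|\le\delta\max(\overline{\mathrm{hc}},0)+(\sqrt2+\delta)\,c^{-1/2}R+O_p\big(m^{1/2}+mC^{-1/2}\big).\tag{3.3}$$

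*If in addition every $\nu_j=0$, then*

$$|\mathrm{hc}|\le(\sqrt2+\delta)\,c^{-1/2}R+O_p(m^{1/2}).\tag{3.4}$$

(ii) *If Condition M holds then, whatever the threshold,*

$$|\mathrm{hc}+\overline{\mathrm{hc}}|\le2\big\{m\log p\,\big(1+C^{-1/2}\,\overline{\mathrm{hc}}\big)\big\}^{1/2}+O_p\big(mC^{-1/2}\log p\big).\tag{3.5}$$

*For given $\delta$ and $c$, the $O_p$ bounds are uniform in $p$, $C$, $t$, the sequence $\alpha_k$, the shifts and the distribution of the noise.*

Three examples follow.

| Rate $\alpha_k$, $k\ge1$ | $m$ | $R^2$ |
|---|---|---|
| $I(k\le d)$, with $d$ fixed | $d+1$ | $\sim(d+1)\log\log p$ |
| $\min(1,K\rho^k)$, with $0<\rho<1$ | $\sim\log p/\log(1/\rho)$ | $\sim m\log\log p$ |
| $k^{-a}$, with $a>0$ | $\asymp p^{1/(a+1)}$ | $\asymp p^{1/(a+1)}$ |

For the second row take $k=\lfloor(1-\eta)m\rfloor$ in (3.2), with $\eta$ small. For the third use $p\alpha_{k-1}/k\le\text{const.}\,(m/k)^{a+1}$.

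**Remark 3.1:** *Detection and classification.* Under Conditions A and T, suppose that $\overline{\mathrm{hc}}/(R+mC^{-1/2})\to\infty$ when the shifts are present. Then $\mathrm{hc}/\overline{\mathrm{hc}}\to-1$ in probability, whereas $\mathrm{hc}=O_p(R)$ when they are absent. Hence the classifier of section 2.2, and the test with a suitable critical point, have error probabilities tending to zero. Choosing $C\ge m$ reduces the whole stochastic term in (3.3) to $O_p(R)$.

### 3.2 Sharpness of the bound

The next result applies to every sequence $\alpha_k$. Call a noise vector *admissible* if its components are standard normal and its strong mixing coefficients are at most $\alpha_k$. Such a vector satisfies Condition A for all shifts.

**Theorem 3.2.** *Fix $C,t>0$. There are admissible noise vectors for which, when every $\nu_j=0$:*

(i) *$P(-\mathrm{hc}\ge bR)\ge b$ for all large $p$, where $b>0$ depends only on $C$ and $t$;*

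(ii) *if $R^2/m\to\infty$ then $P\{-\mathrm{hc}\ge(\sqrt2-\delta)R\}\to1$ for each $\delta>0$.*

*Furthermore:*

(iii) *for any $0<C\le m/16$ there are an admissible noise vector, shifts, and a threshold satisfying Condition T with $c=\frac12$, such that $\overline{\mathrm{hc}}\ge\frac18mC^{-1/2}$ and yet $P(\mathrm{hc}\ge0)\ge\frac12$.*

Part (i) shows that $R$ is the exact worst-case order under the null hypothesis. Part (iii) shows that the term $mC^{-1/2}$ in (3.3) is needed; when $C>m/16$ it is at most $4R$ in any case. Since $c$ can be made arbitrarily close to 1 by choice of $t$, part (ii) shows that $\sqrt2$ is the best constant whenever the $O_p$ term in (3.4) is negligible. We do not claim that (3.5) is sharp.

### 3.3 Detection under polynomial mixing

Fix $a>0$, $\frac12<\beta<1$ and $w>0$. Let the noise have an unknown distribution that is admissible for $\alpha_k=k^{-a}$. We test

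$$H_0:\text{ every }\nu_j=0\qquad\text{against}\qquad H_1:\ |\nu_j|\ge\sqrt{2w\log p}\ \text{ for at least }p^{1-\beta}\text{ indices }j.$$

The *risk* of a test is the supremum of its type I error probability plus the supremum of its type II error probability. The suprema are over admissible noise distributions and, for type II error, over shifts in $H_1$. Define

$$\rho_{a,1}=\frac{\big\{\sqrt{a+\beta}-\sqrt{a(1-\beta)}\big\}^2}{a+1},\qquad \rho_{a,2}=\frac{a+1}{a-1}\Big(\beta-\frac12\Big)\quad(a>1),$$

$$\rho_a(\beta)=\begin{cases}\min(\rho_{a,1},\rho_{a,2})&\text{if }a>1\text{ and }\beta<\frac34,\\ \rho_{a,1}&\text{otherwise.}\end{cases}\tag{3.6}$$

**Theorem 3.3.** *If $w>\rho_a(\beta)$, the risk of the test in section 2.3 converges to 0. If $w<\rho_a(\beta)$, the infimum of the risk over all tests converges to 1.*

The proof is in the Appendix. The test uses $a$ but not $\beta$ or $w$.

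For independent noise the boundary is $\beta-\frac12$ when $\beta\le\frac34$, and $(1-\sqrt{1-\beta})^2$ otherwise. This is the limit of $\rho_a(\beta)$ as $a\to\infty$. For finite $a$, however, $\rho_{a,2}>\beta-\frac12$ and $\rho_{a,1}>(1-\sqrt{1-\beta})^2$. Thus no polynomial mixing rate, however fast, preserves the classical boundary. As $a\to0$, $\rho_a(\beta)\to\beta$.

**Remark 3.2:** *Scope of the lower bounds.* Theorems 3.2 and 3.3 are worst-case statements for the model of section 2.1. The least favourable noise is neither stationary nor jointly Gaussian, and we do not require it to have the form $Z-\bar W$. In Theorem 3.3 the signal locations and the noise distribution are chosen together. Narrower models can behave better, as the work cited in section 1 shows.

## 4 Further results

### 4.1 Recovering the theorem of Delaigle and Hall

Result (1.1) was proved for fixed $C$ under two conditions.

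- (B1) For all $K,\epsilon>0$ there are $V_j'$ with $P(|V_j-V_j'|>p^{-K})=O(p^{-K})$, uniformly in $j$, such that for large $p$ any of the $V_j'$ whose indices are at least $p^\epsilon$ apart are independent.
- (B2) The distribution functions of the $V_j$ are uniformly Hölder continuous, $P(|V_j+v|\le u)$ is nonincreasing in $|v|$, and the tails obey a uniform polynomial bound.

Take $T_j'=\Lambda(|V_j'+\nu_j|)$ with $K$ large. Hölder continuity gives $P(|T_j-T_j'|>1)\le1/p$ for large $p$. So Condition A holds with $\alpha_k=1$ for $k<p^\epsilon$ and $\alpha_k=1/p$ otherwise, and $m\le p^\epsilon+1$. Condition M follows from (B2). By (3.5) and the inequality $2\sqrt{xy}\le x+y$,

$$|\mathrm{hc}+\overline{\mathrm{hc}}|\le\overline{\mathrm{hc}}/\log p+O_p\{m(\log p)^2\}.$$

This gives (1.1), without use of the tail bound. If the tail bound is assumed then Condition T holds once $t$ exceeds a constant, and (3.3) and (3.4) apply.

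The motivating example for (B1) was a linear process with independent, centred disturbances of bounded variance and geometrically decreasing weights. Truncate the series after $k$ terms, and apply Chebyshev's inequality and Hölder continuity. This gives Condition A with geometrically decreasing $\alpha_k$. For that example (3.4) replaces the null bound $O_p(p^\epsilon)$ by $O_p\{(\log p\,\log\log p)^{1/2}\}$.

### 4.2 Necessary and sufficient mixing rates

**Corollary 4.1.** *Let $\alpha_k$, $C>0$ and $t>0$ not depend on $p$, and let every $\nu_j=0$.*

(a) *The bound $\mathrm{hc}=O_p(p^\epsilon)$ holds for all $\epsilon>0$ and all admissible noise if and only if $\alpha_k=O(k^{-a})$ for every $a$.*

(b) *The bound $\mathrm{hc}=O_p\{(\log\log p)^{1/2}\}$ holds for all admissible noise if and only if $\alpha_k=0$ for some $k$.*

*Proof.* By (3.4) and Theorem 3.2(i), it suffices to examine $R$. Faster than polynomial decay gives $m=p^{o(1)}$, and so $R=p^{o(1)}$. Otherwise, for some $a$, $\alpha_{k-1}\ge k^{-a}$ infinitely often. For those $k$, and $p=\lceil k^{a+1}\rceil$, we have $R^2\ge k$. This proves (a).

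If some $\alpha_k=0$ then $m$ is bounded. If none vanishes then $R^2\ge\{1+o(1)\}\,k\log\log p$ for every fixed $k$. This proves (b). ∎

### 4.3 Advantages of reweighting

Fix $C,t>0$ in the setting of section 3.3. Consider independent noise, with $q=\lceil p^{1-\beta}\rceil$ shifts equal to $\nu=\sqrt{2w\log p}$ and the rest zero. The likelihood ratio of $\mathrm N(\nu,1)$ to $\mathrm N(0,1)$ has null variance $e^{\nu^2}-1$. The Cauchy–Schwarz inequality therefore gives

$$0\le\overline{\mathrm{hc}}\le qp^{-1/2}e^{\nu^2/2}=O(p^{1/2-\beta+w}).$$

If $w<\beta-\frac12+\frac1{2a+2}$ then, by (3.3), $\mathrm{hc}=o_p(p^{1/(2a+2)})$ under this alternative. By Theorem 3.2(i), some admissible null distribution makes $-\mathrm{hc}$ exceed a constant multiple of $p^{1/(2a+2)}$ with probability at least $b$. So the test based on hc has risk at least $b-o(1)$, whatever its critical point.

For $a>1$ and $\beta<\frac12+\frac{a-1}{4(a+1)}$ we have $\rho_a(\beta)<\beta-\frac12+\frac1{2a+2}$. Between these two curves $\mathrm{hc}_a$ succeeds and hc fails.

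## 5 Technical arguments

We write $K$ for constants that may change from line to line. The proof of Theorem 3.1 splits the indices into residue classes modulo $k$, as did that of (1.1). The main new step is to let $k$ depend on the significance level.

### 5.1. Two lemmas

Given $k$ and variables $T_j'$, put $P_j(B)=P(T_j'\in B\mid T'_{j-k},T'_{j-2k},\dots)$, and

$$S(B)=\sum_j\{I(T_j'\in B)-P_j(B)\},\qquad Q(B)=\sum_jP_j(B)\{1-P_j(B)\}.$$

The first lemma combines the exponential supermartingale of Freedman (1975) with the convexity argument of Hoeffding (1963) and Janson (2004).

**Lemma 5.1.** *For $b\ge0$ and $y>0$, with probability at least $1-2e^{-y}$,*

$$|S(B)|\le(2kby)^{1/2}+ky+\{Q(B)-b\}_+.\tag{5.1}$$

*Proof.* Let $0<\theta\le1$ and $f=e^\theta-1-\theta$, so that $f\le\theta^2/2+\theta^3/4\le\theta$. For $|x|\le1$ we have $e^{\theta x}\le1+\theta x+fx^2$. Let $S_r$ and $Q_r$ be the contributions to $S$ and $Q$ from the $r$th residue class modulo $k$. Successive conditioning gives $E\exp(\pm\theta S_r-fQ_r)\le1$. By convexity, $E\exp\{(\pm\theta S-fQ)/k\}\le1$. Markov's inequality shows that, with the stated probability,

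$$|S|\le ky/\theta+(\theta/2+\theta^2/4)\,b+(Q-b)_+.$$

Take $\theta=(2ky/b)^{1/2}$ if $b>2ky$, and $\theta=1$ otherwise. ∎

The second lemma uses the dyadic device familiar from the Rademacher–Menshov inequality; compare Kwapień and Pełczyński (1970).

**Lemma 5.2.** *If* (A2) *holds, $h\ge0$ is an integer, and $x_1<\dots<x_n$ with $n\le2^h$, then*

$$E\max_i\big|P_j((-\infty,x_i])-P(T_j'\le x_i)\big|\le4(h+1)\alpha_k.$$

*Proof.* Put $f(B)=P_j(B)-P(T_j'\in B)$. By (A2), $E|f(B)|=2E[f(B)I\{f(B)>0\}]\le2\alpha_k$. For disjoint sets $B_i$ and fixed signs $e_i$, the sum $\sum e_if(B_i)$ is a difference of two values of $f$. Its expected absolute value is therefore at most $4\alpha_k$. Also $\max_i|f(B_i)|$ is at most the average of $|\sum e_if(B_i)|$ over all choices of signs. Hence $E\max_i|f(B_i)|\le4\alpha_k$.

Now take the cells $(-\infty,x_1],(x_1,x_2],\dots$, padded with empty sets to make $2^h$ cells. Group them into consecutive dyadic blocks, of $h+1$ sizes. Each $(-\infty,x_i]$ is a disjoint union of at most one block of each size. Apply the previous bound to each size. ∎

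### 5.2. A bound for the counting process

**Proposition 5.3.** *Let $T_1,\dots,T_p$ be any variables in $[0,p]$ satisfying* (3.1) *and Condition A. Put $M(x)=\sum_jI(T_j\le x)$ and $r(x)=\min[R,\{mL(x/m)\}^{1/2}]$. For each $\delta\in(0,1)$ there is a random variable $\zeta\ge0$, with $E\zeta$ bounded by a function of $\delta$ alone, such that*

$$|M(x)-x|\le x^{1/2}\big\{(\sqrt2+\delta)\,r(x)+\zeta m^{1/2}\big\}\qquad\text{for all }0<x\le p.\tag{5.2}$$

*Proof.* Choose $\eta\in(0,1)$ with $\sqrt2(1+\eta)^{3/2}\le\sqrt2+\delta$. Constants below depend only on $\eta$.

*Step 1: Small $x$.* By monotonicity and (3.1),

$$E\sup_{0<x\le m}\frac{|M(x)-x|}{(mx)^{1/2}}\le1+\sum_{i\ge0}\frac{E\,M(m2^{-i})}{m2^{-(i+1)/2}}\le6.$$

Call this supremum $\zeta_0$.

*Step 2: Approximants.* Given $k\le m$, put $\gamma=p\alpha_k$. Let $F$ be the number of $j$ with $|T_j-T_j'|>\gamma$, so that $EF\le\gamma$. Define $T_j^\pm=\max(m,T_j'\mp\gamma)$, with counting functions $M^\pm$. Each of these two sequences satisfies (A2). For $x\ge m$,

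$$M^-(x)-F\le M(x)\le M^+(x)+F,\qquad \sum_j|P(T_j^\pm\le x)-P(T_j\le x)|\le3\gamma.\tag{5.3}$$

To see the second bound, suppose $|T_j-T_j'|\le\gamma$. Then $I(T_j^+\le x)$ can differ from $I(T_j\le x)$ only if $T_j\in(x,x+2\gamma]$, and $I(T_j^-\le x)$ can differ from it only if $T_j\in(x-2\gamma,x]$. Now use (3.1) and (A1).

*Step 3: Choice of spacing.* For each $l\ge0$ with $x_l=m2^l\le p$, let $k=k_l$ be the least positive integer with

$$p\alpha_k\le2m2^{l/4}.$$

Since $p\alpha_m<m+1\le2m$, we have $k\le m$. Also $p\alpha_{k-1}\ge m2^{l/4}\ge k2^{l/4}$. This follows from minimality if $k\ge2$, and from $p\ge x_l$ if $k=1$. Hence $kL(2^{l/4})\le R^2$, and $kL(2^{l/4})\le mL(x/m)$ for $x\ge x_l$. As $\log(l+2)\le L(2^{l/4})+K$,

$$k_l\log(l+2)\le r(x)^2+Km\qquad\text{for }x\ge x_l.\tag{5.4}$$

Write $\gamma_l$ and $F_l$ for the quantities of Step 2 at this spacing.

*Step 4: Conditional means.* The grid at level $l$ consists of the $2^{l+1}$ multiples of $m$ in $(0,2x_l]$. Form $P_j$, $S$ and $Q$ from $T_j^\pm$, with spacing $k_l$, and put

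$$H_l^\pm=\sum_j\max_{x\text{ in the grid}}\big|P_j((0,x])-P(T_j^\pm\le x)\big|.$$

Lemma 5.2 gives $EH_l^\pm\le4(l+2)\gamma_l$. Let $x$ be a grid point, and let $B$ be an interval $(x',x]$ with $x'$ a grid point or zero. By (3.1) and (5.3),

$$|M^\pm(x)-\min(x,p)|\le|S((0,x])|+H_l^\pm+3\gamma_l,\qquad Q(B)\le(x-x')+2H_l^\pm+6\gamma_l.\tag{5.5}$$

*Step 5: Chaining.* Fix an integer $g\ge1$ with $\sqrt2\sum_{i>g}2^{-i/2}\le\eta$. For $0\le i\le l+1$, divide $(0,2x_l]$ into $2^i$ equal intervals, said to have depth $i$. Let $x\in[x_l,2x_l]$ be a grid point. Then $(0,x]$ is the disjoint union of an interval $(0,x^*]$ and at most one interval of each depth $i$ with $g<i\le l+1$. Here $x^*\le x$ is a right endpoint at depth $\min(g,l+1)$, so it has at most $2^g$ possible values.

For $y>0$ put $y_l=(1+\eta)\log(l+2)+y$. Apply (5.1) to every $(0,x^*]$ with parameters $(x^*,y_l)$, and to every interval of depth $i$ with parameters $(2^{1-i}x_l,\,y_l+i)$. Do this for all $l$ and both signs. The probability that any of these inequalities fails is at most

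$$4e^{-y}\sum_{l\ge0}(l+2)^{-1-\eta}\Big\{2^g+\sum_{i\ge0}(2/e)^i\Big\}\le Ke^{-y}.$$

Let $Y$ be the least positive integer $y$ for which they all hold. Then $EY\le K$. Taking $y=Y$, summing along the chain and using (5.5), we obtain

$$|S((0,x])|\le(1+\eta)(2k_lxy_l)^{1/2}+K(mx)^{1/2}+Km(l+2)^2Y+(l+2)(2H_l^\pm+6\gamma_l).\tag{5.6}$$

*Step 6: Conclusion.* Put

$$\Gamma_l=m(l+2)^2Y+(l+2)(H_l^++H_l^-+\gamma_l)+F_l,$$

so that $E\Gamma_l\le Km(l+2)^22^{l/4}$. Any $x\in[x_l,2x_l]$ with $x\le p$ lies between grid points in that interval at distance at most $m$. By monotonicity of $M$, (5.3), (5.5) and (5.6),

$$|M(x)-x|\le(1+\eta)(2k_lxy_l)^{1/2}+K(mx)^{1/2}+K\Gamma_l.$$

By (5.4), $(2k_ly_l)^{1/2}\le\{2(1+\eta)\}^{1/2}r(x)+K(mY)^{1/2}$. Also $(mx)^{1/2}\ge m2^{l/2}$. Thus (5.2) holds with

$$\zeta=\zeta_0+KY+K\sum_l\frac{\Gamma_l}{m2^{l/2}},$$

and $E\zeta\le K+K\sum_l(l+2)^22^{-l/4}\le K$. ∎

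### 5.3. Proof of Theorem 3.1

By (2.1),

$$|\mathrm{hc}+\overline{\mathrm{hc}}|\le\sup_{u\in\mathcal U}\psi(u)^{-1/2}|N(u)-\Lambda(u)|.\tag{5.7}$$

Write $x=\Lambda(u)$. Since $\Lambda$ is nonincreasing, $M(x-)\le N(u)\le M(x)$. So any bound for $|M(x)-x|$ that is continuous in $x$ also bounds $|N(u)-x|$. The case $x=0$ is trivial, because $M(0)=0$ almost surely.

*Part (i).* Condition T gives $\psi\ge c\Lambda_0$ on $\mathcal U$. Apply Proposition 5.3 with a small $\eta$ in place of $\delta$. If $x\le(1+\eta)\Lambda_0(u)$, the ratio in (5.7) is at most

$$\{(1+\eta)/c\}^{1/2}\{(\sqrt2+\eta)R+\zeta m^{1/2}\}.$$

Under the null hypothesis this is the only case, and (3.4) follows.

If $x>(1+\eta)\Lambda_0(u)$ then $x\le(2/\eta)\{x-\Lambda_0(u)\}$. Since $\{sL(s)\}^{1/2}=o(s)$ as $s\to\infty$, (5.2) gives

$$|N(u)-x|\le3\{xmL(x/m)\}^{1/2}+\zeta(xm)^{1/2}\le\eta^2x+Km(1+\zeta^2).$$

The ratio in (5.7) is then at most $2\eta\,\overline{\mathrm{hc}}+KmC^{-1/2}(1+\zeta^2)$. Together the two cases give (3.3).

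*Part (ii).* Use Step 2 above with $k=m$, so that $\gamma\le2m$. Take the grid $m,2m,\dots,\lceil p/m\rceil m$, which has at most $p$ points, and define $H^\pm$ as in Step 4. Lemma 5.2 gives $EH^\pm\le Km\log p$.

Put $\sigma^2(x)=\sum_jP(T_j\le x)P(T_j>x)$. The function $s(1-s)$ has Lipschitz constant 1 on $[0,1]$. Hence $\sigma^2$ has Lipschitz constant 1, and $Q((0,x])\le\sigma^2(x)+H^\pm+3\gamma$ at grid points.

Apply Lemma 5.1 at each grid point, for both signs, with $b=\sigma^2(x)$ and $y=2\log p$. The total failure probability is at most $4/p$; for bounded $p$ we may use $|M(x)-x|\le p$ instead. Interpolate by monotonicity, and note that $M(m)=O_p(m)$. This gives, uniformly in $0\le x\le p$,

$$|M(x)-x|\le2\{m\sigma^2(x)\log p\}^{1/2}+O_p(m\log p).\tag{5.8}$$

When $x=\Lambda(u)$ we have $\{|D_j|>u\}\subseteq\{T_j\le x\}$. The probabilities of both families of events sum to $x$, so they agree term by term. Condition M therefore gives

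$$\sigma^2(x)\le\psi(u)+\Lambda(u)-\Lambda_0(u)\le\psi(u)\big(1+C^{-1/2}\,\overline{\mathrm{hc}}\big).$$

Now (3.5) follows from (5.7) and (5.8). ∎

### 5.4. Block processes

All our lower bounds use one construction. Let $f$ be a probability distribution on the line, and $A$ a set with $f(A)<1$. Cut $\{1,\dots,p\}$ into consecutive blocks of length $k$, the last possibly shorter. Independently for each block, draw a *seed* from $f$.

- If the seed lies in $A$, call the block *special* and give all its components the value of the seed.
- Otherwise fill the block with independent draws from $f$ conditioned on $A^c$.

Call the result $\mathcal B(f,A,k)$. Each component has distribution $f$. The case $k=1$ gives independent variables.

The view of dependent higher criticism in terms of blocks of equal values is due to Hall and Jin (2008). Making only rare values persist is in the spirit of the examples of Doukhan, Massart and Rio (1994).

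**Lemma 5.4.** *Suppose each $V_j$ is a function, possibly depending on $j$, of the $j$th components of finitely many independent processes $\mathcal B(f_i,A_i,k_i)$. Then the strong mixing coefficient of $V$ at lag $k$ is at most $3\sum_{i:k_i>k}f_i(A_i)$.*

*Proof.* Fix $j$. In the $i$th process at most one block meets both $\{1,\dots,j\}$ and $\{j+k,\dots,p\}$, and none does unless $k_i>k$. Give each such block its non-special filling, whatever its seed. This alters $V$ with probability at most $\pi=\sum_{i:k_i>k}f_i(A_i)$, and makes the two parts of $V$ independent. Each of the three probabilities in $P(\mathcal E\cap\mathcal E')-P(\mathcal E)P(\mathcal E')$ changes by at most $\pi$. ∎

### 5.5. Proof of Theorem 3.2

*Parts (i) and (ii).* Let $k$ attain the maximum in (3.2), and put $z=p\alpha_{k-1}/k\ge1$, so that $R^2=kL(z)$. Define

$$\theta=\tfrac12\bar\Phi(t)\alpha_{k-1}\le\tfrac14\alpha_{k-1},\qquad n=\lfloor p/k\rfloor,\qquad y=n\theta.$$

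Then $y/z$ lies between $\bar\Phi(t)/4$ and $\bar\Phi(t)/2$. Let $V=\mathcal B(\phi,A,k)$, where $A=\{v:2\bar\Phi(|v|)<\theta\}$. By Lemma 5.4, $V$ is admissible.

The two-sided $P$-values of the seeds of the $n$ complete blocks are independent and uniform. Let $F_n(x)$ be the number that are less than $x$. If $x=2\bar\Phi(u)\le\theta$ then $u\ge t$, $N(u)\ge kF_n(x)$ and $\psi(u)\le\Lambda_0(u)\le k(n+1)x$. Hence

$$-\mathrm{hc}\ge k^{1/2}\,\frac{F_n(x)-(n+1)x}{\{(n+1)x\}^{1/2}}\tag{5.9}$$

whenever $x\le\theta$, $px(1-x)\ge C$ and the right-hand side is positive.

First let $z\to\infty$, so that $y\to\infty$. We use the classical argument for the lower half of the law of the iterated logarithm. By Le Cam's Poisson approximation, $F_n(s/n)$ for $0\le s\le y^{1/3}$ may be replaced by a unit-rate Poisson process $\Pi(s)$. The total-variation error is at most $y^{2/3}/n\le y^{-1/3}$.

Fix $B>1$ and $\eta\in(0,1)$, and put $s_i=B^i$ and $h=\{2(1-\eta)\log\log y\}^{1/2}$. At least a constant multiple of $\log y$ indices $i$ satisfy $y^{1/4}\le s_{i-1}<s_i\le y^{1/3}$. For these $i$ the events

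$$\Pi(s_i)-\Pi(s_{i-1})\ge s_i-s_{i-1}+h(s_i-s_{i-1})^{1/2}$$

are independent. By Stirling's formula each has probability $e^{-\{1+o(1)\}h^2/2}=(\log y)^{-1+\eta+o(1)}$, uniformly in $i$. So at least one occurs, with probability tending to 1.

The event that $i$ is the largest index for which one occurs is independent of $\Pi(s_{i-1})$. By Chebyshev's inequality, $\Pi(s_{i-1})\ge s_{i-1}-(hs_{i-1})^{1/2}$ at that index, except with probability at most $1/h$. In that case

$$s_i^{-1/2}\{\Pi(s_i)-s_i\}\ge h(1-1/B)^{1/2}-h^{1/2}.$$

The point $x=s_i/n$ satisfies $x\le\theta$ and $px(1-x)\ge\frac34y^{1/4}\ge C$. Also $n\to\infty$ and $\log\log y\sim L(z)$. Taking $B$ large and $\eta$ small, we deduce from (5.9) that

$$P\{-\mathrm{hc}\ge(\sqrt2-\delta)R\}\to1\quad\text{as }z\to\infty,\tag{5.10}$$

uniformly in $p$ and in the sequence $\alpha_k$. Since $L(z)\ge R^2/m$, this proves (ii). It also proves (i) when $z$ exceeds some $z_0=z_0(C,t)$.

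Now let $z\le z_0$. Then $y$ is bounded away from 0 and $\infty$, and $k\ge L(p)/L(z_0)\to\infty$. So $p\theta(1-\theta)\ge\frac34ky\ge C$ for large $p$. Put $r=\lceil2(n+1)\theta\rceil$, which satisfies $1\le r\le\min(n,4y+1)$. Then

$$P\{F_n(\theta)=r\}\ge(y/r)^re^{-2y},$$

which is bounded away from zero. On this event (5.9) gives $-\mathrm{hc}\ge(ky)^{1/2}\ge\{y/L(z_0)\}^{1/2}R$. This completes the proof of (i).

*Part (iii).* Choose $t$ with $\psi(t)=C$ and $2\bar\Phi(t)\le\frac12$. Then $\mathcal U=\{t\}$ and $\Lambda_0(t)\le2C\le m/8$. Give all components the same shift $\nu$, chosen so that $\Lambda(t)=m/4$. Then $\overline{\mathrm{hc}}\ge\frac18mC^{-1/2}$.

Let $D=\mathcal B(\phi(\cdot-\nu),\{v:|v|>t\},m)$. A block is special with probability $m/(4p)\le\alpha_{m-1}/4$, so $V=D-\nu$ is admissible. The probability that some block is special is at most $\lceil p/m\rceil\,m/(4p)\le\frac12$. If none is special then $N(t)=0$ and $\mathrm{hc}\ge0$. ∎

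## APPENDIX: PROOF OF THEOREM 3.3

### A.1. Preliminaries

Put $\nu=\sqrt{2w\log p}$ and

$$\tau=\frac{a(1-\beta)}{a+1},\qquad v_0=\frac a{a+1},\qquad v_1=\beta+\tau=\frac{a+\beta}{a+1},\qquad\kappa=\frac{a-1}{2a}.$$

Then $v_0<v_1<1$, $1-v_1=\tau/a$ and $\rho_{a,1}=(\sqrt{v_1}-\sqrt\tau)^2$. Define

$$G(v)=\tfrac12+\kappa v-(\sqrt v-\sqrt w)^2.$$

This is a concave function of $\sqrt v$. Its maximum occurs at $v_*$, where

$$\sqrt{v_*}=\frac{2a\sqrt w}{a+1},\qquad G(v_*)=\frac12+\frac{a-1}{a+1}\,w.\tag{A.1}$$

If $w<\rho_{a,1}$ then $(\sqrt{v_1}-\sqrt w)^2>\tau$, and so

$$2\sqrt{vw}-w\le v_1-(\sqrt{v_1}-\sqrt w)^2<\beta\qquad\text{for }0\le v\le v_1.\tag{A.2}$$

For $v\ge v_0$ we have $\frac12+\kappa v\le v$. Therefore

$$w<\rho_{a,1}\quad\text{implies}\quad G(v)<\beta\ \text{ for }v_0\le v\le v_1.\tag{A.3}$$

We claim also that

$$w<\rho_a(\beta)\quad\text{implies}\quad\max_{0\le v\le v_1}G(v)<\beta.\tag{A.4}$$

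If $a\le1$ then $G\le\frac12$. If $a>1$ and $\beta<\frac34$, use (A.1) and $w<\rho_{a,2}$. Suppose finally that $a>1$ and $\beta\ge\frac34$. If $v_*\ge v_0$ then $G$ increases on $[0,v_0]$, and (A.3) suffices. If $v_*<v_0$ then $w<(a+1)/(4a)$, and (A.1) gives $G(v_*)<\frac34$.

### A.2. Performance of the test

All estimates in this section are uniform over the hypotheses.

*Type I error.* The covariance of $I(|D_j|>u)$ and $I(|D_{j+k}|>u)$ is at most $\min\{k^{-a},P(|D_j|>u)\}$. So, for $a>1$ and any shifts,

$$\operatorname{var}N(u)\le\Lambda(u)+2\sum_{k\ge1}\min\{pk^{-a},\Lambda(u)\}\le K\,s\{\Lambda(u)\}^2,\tag{A.5}$$

where $s(x)=x^{1/2}(p/x)^{1/(2a)}=x^\kappa p^{1/(2a)}$. For every $a$ we also have $E|N-\Lambda|\le2\Lambda$. Under $H_0$, therefore, $E|N(u_i)-\lambda_i|\le Ks_a(\lambda_i)$. It follows that $E|\mathrm{hc}_a|\le K\log p$, and the type I error probability is $O(1/\log p)$.

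For the power, let $\mathcal S$ be a set of $q=\lceil p^{1-\beta}\rceil$ indices with $|\nu_j|\ge\nu$. Given $v\in(0,1)$, let $(\lambda,u)$ denote $(\lambda_i,u_i)$ for $i=\lceil v\log p\rceil$. Then $\lambda\asymp p^{1-v}$ and $u\sim\sqrt{2v\log p}$.

*Case 1: $w>\rho_{a,1}$.* Choose $v$ with $v_1<v<\min\{1,(\sqrt w+\sqrt\tau)^2\}$, and put $z=(\sqrt v-\sqrt w)_+$. Then $z^2<\tau$. We have

$$N(u)\ge N_{\mathcal S}=\sum_{j\in\mathcal S}I\{\operatorname{sgn}(\nu_j)V_j>u-\nu\},$$

and, for some $\eta>0$ and all large $p$,

$$x=EN_{\mathcal S}=q\,\bar\Phi(u-\nu)=p^{1-\beta-z^2+o(1)}\ge p^{1-v_1+\eta}.$$

The $q$ variables $q\,\bar\Phi\{\operatorname{sgn}(\nu_j)V_j\}$, $j\in\mathcal S$, taken in their natural order, still have mixing coefficients at most $k^{-a}$. Apply Proposition 5.3 to them, with $q$ in place of $p$. Here $m\le R^2=O(q^{1/(a+1)})=O(p^{1-v_1})$, so

$$N_{\mathcal S}=x+O_p\{(xp^{1-v_1})^{1/2}\}=x\{1+o_p(1)\}.$$

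Since $s_a(\lambda)\le\lambda=o(p^{1-v_1})$, we have $-\mathrm{hc}_a\ge p^\eta$ with probability tending to 1.

*Case 2: $a>1$, $\beta<\frac34$ and $\rho_{a,2}<w\le\rho_{a,1}$.* Decreasing $w$ enlarges $H_1$. We may therefore take $w<\rho_{a,1}$ and as close to $\rho_{a,2}$ as we wish. Let $v=v_*$ and $z=\sqrt{v_*}-\sqrt w$. At $w=\rho_{a,2}$,

$$z^2=\frac{(\beta-\frac12)(a-1)}{a+1}<\frac a{4(a+1)}<\tau,$$

so we may assume $z^2<\tau$. Then $v_*<v_1$. Since $G(v_*)>\beta$ by (A.1), property (A.3) forces $v_*<v_0$.

A shift cannot decrease $P(|V_j+\nu_j|>u)$. Hence

$$\Delta=\Lambda(u)-\lambda\ge q\{\bar\Phi(u-\nu)-2\bar\Phi(u)\}=p^{1-\beta-z^2+o(1)}.$$

As $s(\lambda)\asymp p^{1/2-\kappa v_*}$, we obtain $\Delta/s(\lambda)\ge p^{G(v_*)-\beta+o(1)}$, which grows polynomially.

Also $\frac12-\kappa v_*>\frac12-\kappa v_0=1/(a+1)$, so $s(\Delta)/\Delta=(p^{1/(a+1)}/\Delta)^{1-\kappa}\to0$. By (A.5) and subadditivity of $s$, the standard deviation of $N(u)$ is at most $K\{s(\lambda)+s(\Delta)\}=o(\Delta)$. Therefore $-\mathrm{hc}_a\ge\Delta/\{2s(\lambda)\}>(\log p)^2$ with probability tending to 1.

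### A.3. The lower bound

Let $w<\rho_a(\beta)$. We use dependence in two ways. Under the alternative, the largest noise values at the signal positions are confined to blocks so rare that none is likely to occur. Under the null hypothesis, the noise contains an imitation of the signal. The imitation requires a correction to the marginal distribution of the remaining noise, and we conceal that correction in blocks of several lengths.

*Step 1: Signal positions.* Let $\ell=\lceil p^{\tau/a}\rceil$ and $\varepsilon=2p^{-\beta}$. Cut the indices into blocks of length $\ell$, mark each block independently with probability $\varepsilon$, and let $\mathcal S$ be the union of the marked blocks. The expected number of marked blocks is asymptotic to $2p^\tau$, which diverges. Hence

$$P(|\mathcal S|\ge p^{1-\beta})\to1.\tag{A.6}$$

The indicator of $\mathcal S$ is itself a block process, with a Bernoulli seed and $A=\{1\}$.

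*Step 2: Marginal densities.* Write $u(v)=\sqrt{2v\log p}$ and $\tau'=(\sqrt{v_1}-\sqrt w)^2>\tau$. Then $u(v_1)=\nu+u(\tau')$. Define

$$h(y)=\frac{\phi(y-\nu)\,I\{y\le u(v_1)\}}{\Phi\{u(\tau')\}},\qquad g=\frac{\phi-\varepsilon h}{1-\varepsilon},\qquad d=\frac g\phi-1.$$

Then $h$ is a probability density, $\int d\,\phi=0$, and

$$|d(y)|\le Kp^{-\beta}\big[1+e^{\nu y-\nu^2/2}\,I\{y\le u(v_1)\}\big].\tag{A.7}$$

At $y=u(v)$ the exponential equals $p^{2\sqrt{vw}-w}$. By (A.2), $\sup|d|\to0$. In particular $g$ is a probability density for large $p$.

*Step 3: Two indistinguishable processes, with marginals $\phi$ and $g$.* Let $J$ be a large fixed integer, and put $b_i=iv_1/J$. The points $u(b_1),\dots,u(b_{J-1})$ cut the line into intervals $A_0,\dots,A_{J-1}$, numbered from the left. For $0\le i<J$ define

$$k_i=\lceil p^{b_i/a}\rceil,\qquad c_i=\int_{A_i}d\,\phi,\qquad g_i=\phi\,\{1+J(d\,I_{A_i}-c_i)\}.$$

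For large $p$ the $g_i$ are probability densities, with $g_i\le2\phi$. Their average is $g$, because $\sum c_i=0$.

Take independent processes $\mathcal B(g_i,A_i,k_i)$ for $0\le i<J$. Independently for each $j$, choose one of them uniformly at random, and let $\xi_j^g$ be its $j$th component. Define $\xi^\phi$ in the same way from the processes $\mathcal B(\phi,A_i,k_i)$. The components of $\xi^g$ and $\xi^\phi$ have densities $g$ and $\phi$, respectively. We claim that

$$\text{the total-variation distance between the laws of }\xi^g\text{ and }\xi^\phi\text{ tends to }0.\tag{A.8}$$

The ratio $g_i/\phi$ is constant outside $A_i$, so $g_i$ and $\phi$ have the same conditional distribution on $A_i^c$. The two $i$th block processes therefore arise by applying the same randomisation to their $n_i=\lceil p/k_i\rceil$ seeds. The chi-squared divergence between the two samples of seeds is $(1+\chi_i^2)^{n_i}-1$, where $\chi_i^2=\int(g_i-\phi)^2/\phi$. So it suffices to show that $n_i\chi_i^2\to0$.

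Certainly $\chi_i^2\to0$, since $\sup|d|\to0$. By (A.7) and the bound $\int_{A_i}\phi\le p^{-b_i}$,

$$\frac p{k_i}\,\chi_i^2\le J^2\,\frac p{k_i}\int_{A_i}d^2\phi\le KJ^2\Big(p^{1-2\beta}+p^{\,1-b_i/a-b_i-2\beta+4\sqrt{wb_{i+1}}-2w}\Big).$$

The first exponent is negative. The second equals

$$2\{G(b_i)-\beta\}+4\sqrt w\,\big(\sqrt{b_{i+1}}-\sqrt{b_i}\big).$$

By (A.4) it too is negative, for every $i$, if $J$ is large enough. This proves (A.8).

For $i\ge1$, both $\phi$ and $g_i$ give $A_i$ probability $o(p^{-b_i})$. If $1\le k<k_i$ then $i\ge1$ and $p^{-b_i}<k^{-a}$. The contribution of these block processes to the bound in Lemma 5.4 is therefore $o(k^{-a})$, uniformly in $k\ge1$.

*Step 4: The null distribution.* Take $\mathcal S$ and $\xi^g$ independent. Put $V_j=\xi_j^g$ for $j\notin\mathcal S$, and let the $V_j$ for $j\in\mathcal S$ be further independent draws from $h$. Averaged over $\mathcal S$, each $V_j$ has density $(1-\varepsilon)g+\varepsilon h=\phi$.

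The marks add $3\varepsilon I(k<\ell)$ to the bound in Lemma 5.4. This is uniformly $o(k^{-a})$, because $k<\ell$ implies $k^{-a}>p^{-\tau}$, and $\tau<\frac12<\beta$. So $V$ is admissible for large $p$. Call its law $Q_0$.

*Step 5: The alternatives.* For each fixed value of $\mathcal S$, put $\nu_j=\nu I(j\in\mathcal S)$. Let $V_j=\xi_j^\phi$ for $j\notin\mathcal S$. For $j\in\mathcal S$, let $V_j$ be the $j$th component of an independent process $\mathcal B(\phi,(u(\tau'),\infty),\ell)$.

The marginals are standard normal. The last process adds $3\bar\Phi\{u(\tau')\}I(k<\ell)=o(k^{-a})$ to the bound in Lemma 5.4. So, for large $p$, this noise is admissible for every $\mathcal S$. Let $Q_1$ be the law of $(V_j+\nu_j)$, averaged over $\mathcal S$.

The probability that some marked block is special in the last process is at most

$$\lceil p/\ell\rceil\,\varepsilon\,\bar\Phi\{u(\tau')\}=O(p^{\tau-\tau'})\to0.$$

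Giving all marked blocks their non-special fillings therefore changes $Q_1$ by $o(1)$ in total variation. After this change the observations on $\mathcal S$ are independent draws from $h$, and those off $\mathcal S$ are $\xi^\phi_j$. This is the construction of $Q_0$, with $\xi^\phi$ in place of $\xi^g$.

By (A.8), the total-variation distance between $Q_0$ and $Q_1$ tends to 0. By (A.6), the mixture $Q_1$ gives weight $1-o(1)$ to distributions in $H_1$. Every test therefore has risk at least $1-o(1)$. The test that never rejects has risk 1, and the theorem follows. ∎
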